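# Limits of the master stability function for networks with vanishing row-sum mismatches

Claude

*Autonomous unpublished manuscript*

**Abstract.** The master stability function has been extended to networks whose coupling matrix has row sums slightly different from zero. In this letter, we show that the extension can give the wrong verdict, by a margin that does not shrink with the mismatch. We construct a chaotic oscillator whose master stability function is positive on the whole complex plane. Yet on every connected undirected network, above an explicit coupling strength, almost every pattern of symmetric coupling errors yields a linearly stable nearly synchronized solution at all sufficiently small nonzero amplitudes. For each network size, a variant makes this stability equivalent to any prescribed property of the graph, so no eigenvalue criterion can hold for all oscillators. The oscillators are purpose-built. They can be taken $C^r$, for any finite $r$, with a uniformly hyperbolic attractor, or $C^\infty$ without uniform hyperbolicity.

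**Introduction.** The master stability function [1,2] splits the study of network synchronization into a question about one oscillator and a question about the eigenvalues of one matrix. Because real networks never match their design, it matters whether this splitting survives small errors.

We study the equations

$$\dot x_i=F(x_i)+\sigma\sum_{j=1}^N A_{ij}H(x_j),\qquad i=1,\dots,N. \tag{1}$$

In nominal conditions $A=-L$, where $L$ is the Laplacian of a connected undirected graph with positive weights and $N\ge2$ nodes. Its eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$, and we write $\omega_i=\sigma\lambda_i$. Each solution of $\dot x_s=F(x_s)$ then gives a synchronized solution of (1). The master stability function $\Psi(\omega)$ is the largest Lyapunov exponent of

$$\dot z=[DF(x_s)-\omega DH(x_s)]z. \tag{2}$$

Synchronization is linearly stable or unstable according to whether $\Lambda_0=\max_{i\ge2}\Psi(\omega_i)$ is negative or positive.

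**Problem statement.** Mismatches between the units were studied in [3,4]. Sorrentino and Porfiri [5] also allowed errors in the outputs and in the couplings. We need only coupling errors, and we set

$$A=-L+\varsigma\mathcal E,$$

with $\mathcal E$ symmetric and $\varsigma>0$ small. Let $\delta\bar a$ be the mean row sum of $A$, let $\delta a_i$ be the deviation of row $i$ from it, and let $A'=A-\operatorname{diag}(\delta a_i)$. The first-order analysis of [5] reaches three conclusions:

(i) stability is decided by (2), evaluated along the average trajectory $\bar x=N^{-1}\sum_i x_i$ at the transverse eigenvalues of $-\sigma A'$;

(ii) the projections $\eta_i$ of $\sigma\,\delta a$ on the eigenvectors act as forcing terms, which set the synchronization error and leave stability unchanged;

(iii) in practice, $\bar x$ may be replaced by a solution of $\dot{\tilde x}_s=F(\tilde x_s)+\sigma\,\delta\bar a\,H(\tilde x_s)$.

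Acharyya and Amritkar [6] later added a first-order mismatch correction to (2). One might expect (i)–(iii) to become exact as $\varsigma\to0$, and further corrections to improve the accuracy. We show that neither holds in general. In our examples every node stays within $O(\varsigma)$ of both $\bar x$ and $\tilde x_s$ for all time, so the shadowing conjectured in [4] does take place. The predicted exponent nevertheless has a positive limit, while the true one has a negative limit.

Our isolated oscillators have exactly two nonnegative Lyapunov exponents, $\log6$ and $0$, and the collective motion retains both. We denote by $\Lambda(\varsigma)$ the largest remaining exponent of the full variational equation of (1) along the nearly synchronized solution. As in [2,5], *stable* means that this exponent is negative. We denote by $\hat\Lambda(\varsigma)$ the prediction (i), computed along either $\bar x$ or $\tilde x_s$.

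Let $e=\mathcal E1_N$ and $d=-Le$. We call $\mathcal E$ *generic* if the entries of $e$ are distinct and those of $d$ are nonzero. This excludes finitely many hyperplanes. From now on,

$$\omega_2>\log 6\quad\text{and}\quad\mathcal E\text{ is generic.} \tag{3}$$

Implied constants may depend on the oscillator, $L$, $\sigma$, and $\mathcal E$. They do not depend on $\varsigma$, on time, or on the index $k$ used below.

**A family of oscillators.** Fix $\alpha>0$ and an integer $r\ge2$. The unit will contain a planar variable with one axis that the coupling expands and one that it contracts. Unequal row sums will occasionally make all nodes exchange these axes.

*The drive.* Suspend the solenoid map $(\vartheta,z)\mapsto(6\vartheta,\ z/10+e^{2\pi i\vartheta}/2)$, where $\vartheta\in\mathbb R/\mathbb Z$ and $|z|\le1$, with return time one. Embed a neighborhood of the attractor in a Euclidean space, and let the normal directions contract at unit rate. This gives a compactly supported $C^\infty$ vector field $G$, with flow $\varphi_t$ and a uniformly hyperbolic attractor. On the attractor, $\|D\varphi_t\|\le C6^t$ for $t\geq0$. The exponents are $\log6$, $0$, and others not exceeding $-1$.

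Each point of a forward invariant neighborhood $U$ has a phase $\tau\in[0,1)$ and an angle $\vartheta$. The phase grows at unit speed, and the angle is multiplied by 6 whenever the phase is reset. Functions written in these coordinates are extended by a fixed cutoff, supported in $U$ and equal to one near the attractor.

Probabilities and averages $\langle\cdot\rangle$ refer to the natural (Sinai–Ruelle–Bowen) measure $\mu$. When following an orbit, we put the time origin at phase zero and write $\vartheta_n$ for the angle during the period $[n,n+1)$. The *digits* $\lfloor6\vartheta_n\rfloor$ are independent and uniform on $\{0,\dots,5\}$.

Choose smooth pulses $\phi_1,\phi_2\ge0$ of integral one, supported in $(0,\frac12)$ and $(\frac12,1)$ respectively, with $\phi_2(\frac34)>0$. Set $g=\phi_2(\tau)g_0(\vartheta)$ and $h=\phi_2(\tau)h_0(\vartheta)$, where $g_0$ and $h_0$ are smooth and satisfy:

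- $|g_0|\le1$, $g_0$ has zero mean, $g_0=-1$ at digit 0, and $g_0=1$ at digit 2;
- $0\le h_0\le1$, $h_0=0$ at digits 0 and 2, and $h_0=1$ at digit 4.

*The unit.* The state is $x=(u,v,q,w,y)$. Here $u$ is the drive, $v$ is a scalar, $q=(q^{(1)},q^{(2)},\dots)$ and $w$ are finite vectors, and $y\in\mathbb R^2$. With $Z=\operatorname{diag}(1,-1)$, we set

$$F=\begin{pmatrix}G(u)-vu\\ -v\\ (-q^{(l)}-v^{l+1})_l\\ -(1+v)w+h(u)S(v,q)\\ [-b+\beta g(u)Z+P(u,q,w)]\,y\end{pmatrix},\qquad H=\begin{pmatrix}u\\ 1\\ (v^l)_l\\ w\\ -\gamma h(u)Zy\end{pmatrix}. \tag{4}$$

The constant $\beta>0$ is chosen below, $b=\beta+1$, and $\gamma=b/(\alpha\langle h\rangle)$.

A member of the family is specified by $S$ and by a polynomial $\Phi(w)$ that enters $P$. Give $v$ weight 1 and $q^{(l)}$ weight $l$. Each component of $S$ is a nonconstant monomial, and the corresponding component of $w$ inherits its weight. We require $\Phi$ to be homogeneous of some weight $m\ge2$. The simplest member has scalar $q$ and $w$, with $S=q^2$ and $\Phi=w$.

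*The matrix $P$.* For $k\ge1$, let $W_k$ be the word made of $k$ fours, then $2k$ zeros, then $k$ twos, and a final one. The angles whose digits begin with $W_k$ form an interval $I_k$ of length $6^{-4k-1}$. Let $\xi\in[0,1)$ be the relative position in this interval. Distinct occurrences of these words never overlap, because any position in an occurrence identifies its maximal run of zeros.

Take a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1]$ and equals one on $[2,\infty)$. Put $c_0=\sum_{n\ge1}e^{-n}\int_0^1e^t\phi_2(t)\,dt$. For $j=1,2,3$, define the *gate*

$$\chi(e^k\xi)\;\chi\big(e^k(1-\xi)\big)\;\chi\big((e^kq^{(1)})^2\big)\;\chi\Big(e^k\big[e^k\Phi(e^{jk+\tau}w/c_0)-1-\xi\big]\Big), \tag{5}$$

where $\tau$ and $\xi$ are read at the earlier point $u'=\varphi_{-(j+1)k}(u)$. If $u'\in U$ has its angle in $I_k$, let $\psi_{kj}(u,q,w)$ be the product of (5), $\phi_1(\tau)$, and the fixed cutoff at $u'$. Otherwise let $\psi_{kj}=0$. The first two factors of (5) vanish near the ends of $I_k$, so $\psi_{kj}$ is $C^\infty$. We define

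$$P=\sum_{k\ge1}e^{-\beta k}\sum_{j=1}^3\psi_{kj}Q_j,\qquad Q_1=Q_3=\begin{pmatrix}0&0\\1&0\end{pmatrix},\quad Q_2=\begin{pmatrix}0&-1\\0&0\end{pmatrix}. \tag{6}$$

The derivatives of $\varphi_{-t}$ up to order $r$ grow at most exponentially in $t$. Hence the $C^r$ norm of $\psi_{kj}$ on any bounded set is $O(e^{C_rk})$, where $C_r$ depends neither on the set nor on $\beta$. We fix $\beta>C_r$. Then $F$ is $C^r$ and $H$ is $C^\infty$. Moreover, $P$ and its derivatives up to order $r$ vanish on $\{q=0\}$, since each term of (6) vanishes near that set.

The isolated unit has the attractor of $G$, with $v,q,w,y$ all zero. Its variational equation is block triangular, and the added blocks contract uniformly because $b>\beta$. This attractor is therefore uniformly hyperbolic.

**Extended master stability function.** Let $L_\varsigma=\operatorname{diag}(A1_N)-A=L+O(\varsigma)$. This matrix is symmetric and has zero row sums. We collect node values into $N$-vectors and take powers entrywise. Substitution shows that every orbit $u(t)$ on the attractor gives the following exact solution of (1):

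$$\begin{gathered}u_i=u(t),\qquad v=\varsigma\sigma e,\qquad q^{(l)}=-\sigma L_\varsigma v^l,\qquad y_i=0,\\ w(t)=\int_{-\infty}^t e^{-(t-t')(I+\sigma L_\varsigma)}\,h(u(t'))\,S(v,q)\,dt'.\end{gathered} \tag{7}$$

The last formula applies to each component of $w$. This is our nearly synchronized solution. Every node remains within $O(\varsigma)$ of $(u(t),0,0,0,0)$.

The entries of each $q^{(l)}$ sum to zero. Thus $\bar x$ has the form $(u(t),\bar v,0,O(\varsigma),0)$, with $\bar v=\sigma\,\delta\bar a$. The equation in (iii) has a solution $\tilde x_s$ of the same form. Along either trajectory $P=0$, and (2) is block triangular in the order $v,q,u,w,y$, with diagonal blocks

$$-1,\qquad -1,\qquad DG-\bar v-\omega,\qquad -1-\bar v-\omega,\qquad -b+(\beta g+\omega\gamma h)Z.$$

The exponents of a bounded block triangular system over an ergodic flow are those of its diagonal blocks. At $\varsigma=0$, this gives

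$$\Psi(\omega)=\max\Big\{\log6-\operatorname{Re}\omega,\ -1,\ b\Big(\frac{|\operatorname{Re}\omega|}{\alpha}-1\Big)\Big\}. \tag{8}$$

For $\alpha>\log6$, the real stability range is the bounded interval $(\log6,\alpha)$, the same type as for the Rössler units of [5]. For $\alpha<\log6$, the function $\Psi$ is positive on the whole complex plane.

The eigenvalues of the symmetric matrix $A'$ move by $O(\varsigma)$. Therefore

$$\hat\Lambda(\varsigma)=\Lambda_0+O(\varsigma),\qquad \Lambda_0=\max\{\Lambda_*,\ b(\omega_N/\alpha-1)\}, \tag{9}$$

where

$$\Lambda_*=\max\{\log6-\omega_2,\,-1\}<0.$$

**Stability of the nearly synchronized solution.** The full variational equation along (7) is also block triangular. Its first four diagonal blocks are $-I$, $-I$, $I\otimes DG-\sigma L_\varsigma\otimes I$, and $-(I+\sigma L_\varsigma)\otimes I$. Apart from $\log6$ and $0$, their largest exponent is $\Lambda_*+O(\varsigma)$. The last block is

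$$\dot y_i=[-b+\beta gZ+P(u,q_i,w_i)]\,y_i-\sigma\gamma h\sum_jA_{ij}Zy_j. \tag{10}$$

If $\Lambda_y$ is its largest exponent, then

$$\Lambda(\varsigma)=\max\{\Lambda_*+O(\varsigma),\ \Lambda_y\}. \tag{11}$$

The behavior of (10) is decided by the number

$$\kappa=\Phi(\bar S)=\kappa_0\varsigma^m+O(\varsigma^{m+1}),\qquad \bar S=N^{-1}\sum_iS(v_i,q_i).$$

**Proposition.** *Assume (3) and let $\varsigma\to0^+$. If $\kappa_0<0$, then $\Lambda(\varsigma)\to\Lambda_0$. If $\kappa_0>0$, then $\Lambda(\varsigma)\to\Lambda_*$.*

*Proof. Step 1: the nodes agree on $\kappa$.* Suppose that $W_k$ starts at time $n$. Its $j$th pulse in (6) acts at times $t=n+(j+1)k+\tau$, with $0<\tau<\frac12$. The function $h$ vanishes on $[n+k,t]$, so only times $t'\le n+k$ contribute to the integral in (7).

For such times, $t-t'\ge k$. Since $\omega_2>1$, we have $e^{-(t-t')\sigma L_\varsigma}=N^{-1}1_N1_N^T+O(e^{-k})$. The $k$ initial fours give

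$$\int_{-\infty}^{n+k}e^{-(n+k-t')}h\,dt'=c_0+O(e^{-k}).$$

Hence a component of $e^{jk+\tau}w_i(t)/c_0$ of weight $m'$ differs from the same component of $\bar S$ by $O(\varsigma^{m'}e^{-k})$. By homogeneity,

$$e^k\Phi\big(e^{jk+\tau}w_i(t)/c_0\big)=e^k\kappa+O(\varsigma^m) \tag{12}$$

at every node, throughout all three pulses, and uniformly in $k$.

If $\kappa_0<0$ and $\varsigma$ is small, (12) is less than one for every $k$, so all gates vanish. Then $\Lambda_y=b(\sigma\|A\|/\alpha-1)$, and (11) proves the first claim. From here on, $\kappa_0>0$.

*Step 2: almost all active words are executed exactly.* Let $K=\lfloor\log(1/\kappa)\rfloor$, so that $e^{-K}\asymp\varsigma^m$. By (12), all gates with $k<K$ vanish.

Call an occurrence of $W_k$ a *swap* if $K\le k\le2K$ and $1+\xi'<e^k\kappa$, where $\xi'$ is $\xi$ truncated to $K$ base-six digits. Whether a swap starts at time $n$ depends only on the digits at times $n,\dots,n+9K$.

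Call an occurrence *defective* in either of two cases:

- $k>2K$;
- $K\le k\le2K$, and $\xi$ is within $C_*e^{-K}$ of $0$, $1$, or $e^k\kappa-1$, where $C_*$ is a large constant.

By genericity, $q_i^{(1)}=\varsigma\sigma^2d_i+O(\varsigma^2)$ has modulus of order $\varsigma$ at each node. Since $m\ge2$, the third factor of (5) equals one for $k\ge K$. Together with (12), this settles every nondefective occurrence. At a swap, all $3N$ gates equal one throughout their pulses. At any other nondefective occurrence, they all vanish.

Let $p$ be the probability that a swap starts at a given time. Every occurrence of $W_{K+2}$ is a swap, because $e^{K+2}\kappa>2$. Hence $p\asymp6^{-4K}$. A defective occurrence starts at a given time with probability $O(e^{-K}p)$.

Fix $M\ge1$ and set $T=\lfloor M/p\rfloor$. Consider the *good event* that no defective occurrence meets $[0,T]$ and that no swap straddles either endpoint. Its complement has probability $O(Me^{-K}+Kp)$, which tends to zero.

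*Step 3: a swap exchanges the axes.* Let $Y(T)$ be the propagator of $e^{bt}y$ in (10). Without pulses, period $n$ contributes the factor $\exp(B_n\otimes Z)$, where

$$B_n=\beta g_0(\vartheta_n)I-\sigma\gamma h_0(\vartheta_n)A.$$

These factors commute. Between the pulses of a word, the coupling in (10) is switched off.

Let $J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. For real $X,X',\theta$, put

$$\varepsilon_1=e^{\theta-2X},\qquad\varepsilon_2=e^{-\theta},\qquad\varepsilon_3=e^{\theta-2X'}. \tag{13}$$

Multiplication of $2\times2$ matrices gives

$$e^{\varepsilon_3Q_3}\,e^{X'Z}\,e^{\varepsilon_2Q_2}\,e^{-XZ}\,e^{\varepsilon_1Q_1}=e^{X'Z}\,\big(Je^{\theta Z}\big)\,e^{-XZ}. \tag{14}$$

This exchange of axes by three small perturbations is adapted from Bocker-Neto and Viana [7]. For $X=X'=\theta=\beta k$, all three amplitudes equal $e^{-\beta k}$, as in (6). The left side of (14) is then the evolution of each node from the first pulse to the last. A nondefective swap starting at time $n$ therefore inserts the factor $I\otimes Je^{\beta kZ}$ at time $n+3k$.

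Let $\nu$ be the number of swaps starting in $[0,T)$. Let $\pi_n$ be $1$ or $-1$ according to whether the number starting in $[0,n)$ is even or odd. Since $ZJ=-JZ$, on the good event we have

$$Y(T)=(I\otimes J^\nu)\exp(\Sigma\otimes Z),\qquad \Sigma=\sum_{n<T}\pi_n'B_n+O(\nu K^2).$$

Here $\pi_n'=\pm1$ changes sign at the insertion times, and it differs from $\pi_n$ for at most $6K\nu$ values of $n$. Summing separately over its $\nu+1$ intervals of constancy gives

$$\log\|Y(T)\|\le\|\langle B_0\rangle\|\,\Big|\sum_{n<T}\pi_n\Big|+2(\nu+1)\max_{n\le T}\Big\|\sum_{j<n}(B_j-\langle B_0\rangle)\Big\|+O(\nu K^2). \tag{15}$$

*Step 4: the signs average out.* Because words do not overlap, swaps start at two given distinct times with probability $O(p^2)$. For $n\le T$, divide $[0,n)$ into blocks of length $\ell=\lfloor p^{-1/2}\rfloor$, each followed by a gap of length $9K$, and a remainder shorter than $\ell+9K$.

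A swap starts in a gap or in the remainder with probability $O(MK/\ell+\ell p)=o(1)$. The numbers of swaps starting in different blocks are independent, and each is odd with probability $\ell p\,(1+O(\ell p))$. Hence

$$\langle\pi_n\rangle=e^{-2pn}+o(1),$$

uniformly for $n\le T$. By stationarity, $\langle\pi_n\pi_{n'}\rangle=\langle\pi_{|n-n'|}\rangle$, so

$$\Big\langle\Big(T^{-1}\sum_{n<T}\pi_n\Big)^2\Big\rangle\le\frac1M+o(1).$$

We have $\langle\nu\rangle\le M$ and $K^2=o(T)$. By the ergodic theorem for $g_0$ and $h_0$, the last two terms of (15) are $o(T)$ in probability.

On all events, $\det Y(T)=1$ and

$$0\le T^{-1}\log\|Y(T)\|\le C+T^{-1}\sum_{n<T}\|B_n\|.$$

The right side is uniformly integrable, so events of vanishing probability do not affect the limiting mean. By the subadditive ergodic theorem, $0\le\Lambda_y+b\le T^{-1}\langle\log\|Y(T)\|\rangle$. Finally, $\|\langle B_0\rangle\|\to b\omega_N/\alpha$. Therefore

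$$\limsup_{\varsigma\to0^+}\,(\Lambda_y+b)\le\frac{b\,\omega_N}{\alpha\sqrt M}.$$

Since $M$ is arbitrary, $\Lambda_y\to-b<-1$, and (11) completes the proof. ∎

When $\kappa_0>0$ and $\varsigma$ is small, almost all nearby solutions of the nonlinear system also converge to the set of solutions (7). Indeed, the equations for $(u,v,q,w)$ are $C^\infty$ and do not involve $y$. Their diagonal blocks contract uniformly, except for one copy of $DG$, so (7) defines a hyperbolic attractor for them. Lebesgue almost every orbit near such an attractor has the time averages of its natural measure, for all continuous observables [8]. Apply this to the logarithmic norm of the propagator of (10), over a time long enough for its mean to be negative. Submultiplicativity then gives $y(t)\to0$.

**Infinitely smooth oscillators.** The smoothness above is finite because a word of length $O(k)$ amplifies only by $e^{O(k)}$. Slowing the drive near two points removes this restriction, at the cost of uniform hyperbolicity.

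Let $u_-$ and $u_+$ be the points of phase $\frac34$ on the periodic orbits whose digits are all 0 and all 2, respectively. Put $f=c\,|u-u_-|^2|u-u_+|^2$. A ball of radius $\delta$ has $\mu$-measure $O(\delta^{2+\log6/\log10})$, so $1/f$ is integrable. Choose $c$ so that $\langle1/f\rangle=1$. Modify $g_0$ inside the interval of digit 4 so that $\langle g/f\rangle=0$, and take $\beta=1$ and $b=1+\sup|g|$.

In (4), multiply the following by $f(u)$: the field $G$, the matrix $P$, the $w$-components of $F$ and $H$, and the $y$-component of $H$.

The new drive preserves the ergodic probability measure $\mu/f$. The old time $t'$, given by $dt'=f\,dt$, satisfies $t'/t\to1$ almost surely. The flow direction still has exponent zero, and the linearized flow modulo that direction is only reparametrized. The exponents of the drive are therefore unchanged. In the old time, (7) is unchanged, and so is the equation for $e^{bt}y$, except that $g$ becomes $g/f$. In particular, (8), (9), and (11) still hold.

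Let $-X$ and $X'$ be the old-time integrals of $g/f$ from the first to the second pulse of $W_k$, and from the second to the third. We regard them as functions of $u'$ on the support of $\psi_{kj}$. Replace the amplitudes $e^{-\beta k}$ in (6) by (13), with $\theta=k^2$.

On these two stretches $g$ has constant sign, and the orbit passes within $O(e^{-k/2})$ of $u_-$ and $u_+$, respectively. Since $\int_{-\delta}^{\delta}(t^2+\delta^2)^{-1}dt\ge1/\delta$, we get $X,X'\ge c'e^{k/2}$ for large $k$. The angle keeps the orbit at distance at least $c'6^{-k}$ from both points, so each derivative of $X$ and $X'$ grows at most exponentially in $k$. The $k$th term of $P$ thus has $C^r$ norm $O(e^{C_rk-k^2})$ on bounded sets, for every $r$. Hence $P$ is $C^\infty$, and all its derivatives vanish on $\{q=0\}$.

By (14), a swap now inserts $Je^{k^2Z}$, which the term $O(\nu K^2)$ in (15) covers. The matrices $B_n$ become unbounded, but they remain commuting, stationary, ergodic, and integrable, with the same mean. Steps 3 and 4 used nothing more about them. The Proposition therefore also holds for $r=\infty$.

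**Main results.** It remains to choose $S$ and $\Phi$. In both theorems, $\alpha>0$ and $2\le r\le\infty$ are arbitrary, and the isolated oscillator has a uniformly hyperbolic attractor when $r$ is finite.

**Theorem 1.** *There is a single $C^r$ oscillator, with master stability function (8), such that for every connected undirected network, every $\sigma>\log6/\lambda_2$, and every generic symmetric $\mathcal E$,*

$$\lim_{\varsigma\to0^+}\hat\Lambda(\varsigma)=\Lambda_0,\qquad\lim_{\varsigma\to0^+}\Lambda(\varsigma)=\Lambda_*<0.$$

*The two limits have opposite signs whenever $\omega_N>\alpha$. For $\alpha=1$, this is always the case.*

*Proof.* Take scalar $q$ and $w$, with $S=q^2$ and $\Phi=w$. Then $\kappa_0=\sigma^4N^{-1}\sum_id_i^2>0$. Apply (9) and the Proposition. ∎

This also gives a lower bound for perturbative refinements of (i). Delete $P$ from (4). The resulting oscillator has the same solution (7), and the same derivatives up to order $r$ along $x_s$, $\tilde x_s$, and $\bar x$. Its exponent, however, tends to $\Lambda_0$. Any prediction built from these derivatives, the solution, and the entire matrix $A$ is the same for both oscillators. For one of them it must err by at least $(\Lambda_0-\Lambda_*)/2-o(1)$. When $r=\infty$, this applies to expansions of every order.

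In Theorem 1, the true limit is still a function of the eigenvalues, although a different one. Even this can fail.

**Theorem 2.** *Fix $N\geq2$ and any class $\mathcal P$ of connected unweighted graphs on $N$ nodes that is closed under relabeling. There is a $C^r$ oscillator, with master stability function of the form (8), with the following property. For every connected unweighted graph on $N$ nodes, every $\sigma>\log6/\lambda_2$, and every generic symmetric $\mathcal E$,*

$$\lim_{\varsigma\to0^+}\Lambda(\varsigma)=\begin{cases}\Lambda_*&\text{if the graph is in }\mathcal P,\\ \Lambda_0&\text{otherwise.}\end{cases}$$

*For $\alpha=1$ and all sufficiently small $\varsigma>0$, the solution (7) is therefore stable if and only if the graph is in $\mathcal P$.*

*Proof.* The finitely many labeled graphs give distinct matrices $L/\operatorname{tr}L$. Interpolate the value $+1$ on $\mathcal P$ and $-1$ off $\mathcal P$ by a polynomial. Average it over relabelings, and homogenize it with powers of the trace. This gives a relabeling-invariant homogeneous polynomial $R$, of some degree $D\ge1$, such that $R(\sigma L)$ is positive on $\mathcal P$ and negative off it.

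Let $S$ consist of the monomials $v^j$ for $1\le j\le N$, and $v^jq^{(l)}$ for $1\le j\le l\le N-1$. Let $V=(v_i^j)$, $0\le j<N$, be the Vandermonde matrix, and put $\Gamma=V^T\sigma L_\varsigma V$. The row and column of $\Gamma$ with index zero vanish. By (7), the components of $\bar S$ are, up to factors $\pm1/N$, the first $N$ power sums of the $v_i$ and the remaining entries of $\Gamma$.

Now treat the $v_i$ and these entries as independent variables, and consider

$$(\det V)^{2D}\,R\big(V^{-T}\Gamma V^{-1}\big).$$

This is a polynomial by Cramer's rule. It is symmetric in the $v_i$, because permuting them only relabels the argument of $R$. It is therefore a polynomial in the power sums and in $\Gamma$, and we write it as $\Phi(\bar S)$.

The scaling $v\to cv$, $\Gamma_{jl}\to c^{j+l}\Gamma_{jl}$ leaves the argument of $R$ unchanged. Thus $\Phi$ is homogeneous of weight $m=DN(N-1)\ge2$. Along (7), we have $\kappa=(\det V)^{2D}R(\sigma L_\varsigma)$, so

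$$\kappa_0=R(\sigma L)\prod_{i<j}(\sigma e_i-\sigma e_j)^{2D}.$$

By genericity, this has the sign of $R(\sigma L)$. Apply the Proposition. ∎

**Examples.** We take $\alpha=1$. The simulations of [5] use $\mathcal E_{ij}=-L_{ij}\rho_{ij}$, where $\rho$ is symmetric with independent standard normal entries on and above the diagonal. The diagonal terms give $e$ a density, so $\mathcal E$ is almost surely generic. Both theorems apply to this error model.

The Shrikhande graph and the $4\times4$ rook's graph are not isomorphic. Both have Laplacian eigenvalues $0$, $4$, and $8$, with multiplicities $1$, $6$, and $9$. By Theorem 2, at $\sigma=1$ either can be made stable while the other is unstable. For generic diagonal errors of zero trace we have $A'=-L$, so even the modified spectra coincide exactly.

Adding the parameters $\eta_i$ does not restore a criterion. Take $S=q^3$ and $\Phi=w$, so that $\kappa_0$ has the sign of $\sum_id_i^3$. On the triangle, with $\sigma=1$ and $\mathcal E=\operatorname{diag}(1,2,-3)$, the Proposition gives $\Lambda\to-1$. With $-\mathcal E$, it gives $\Lambda\to2b>0$. The two networks have the same $A'$ and $\delta\bar a$. They also have the same $\eta_i$, once the arbitrary signs of the eigenvectors are reversed. Under the Gaussian model, by symmetry, this oscillator is stable with probability tending to $\frac12$ on every network with $N\ge3$ and $\omega_2>\log6$.

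**Conclusions.** Uniformly stable synchronization is known to persist under small mismatches [9], and heterogeneity of finite size is known to be able to promote stability [10–12]. In our examples, the gain in stability does not vanish with the heterogeneity. A positive master stability function therefore need not imply instability under arbitrarily small row-sum errors. Neither higher derivatives along the average trajectory nor the spectral data of [5] can repair this for all oscillators.

The mechanism comes from the theory of discontinuous Lyapunov exponents. Rare exchanges of the expanding and contracting directions appear in Kifer's example [13] and in the Mañé–Bochi theorem [14]. Bocker-Neto and Viana [7] realized them by Hölder-small perturbations over a shift, and Wang and You [15] found $C^\infty$ discontinuities over rotations. In [7,14,15], the perturbations are selected one by one. Here the oscillator is fixed before the network and its errors are given, and the drop occurs at every small amplitude. This is achieved by the agreement estimate (12) and by gates that make incomplete exchanges negligible. The compensation of row sums through $v$ is in the spirit of adaptive schemes such as [16]. In Theorem 2, the errors serve as node labels, much as random features do in graph neural networks [17].

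Two classical facts limit the effect for a bounded linear equation over a fixed ergodic drive, such as (10). First, its largest exponent is upper semicontinuous in the coefficients, so it cannot jump upward. Our results accordingly leave intact the use of a negative master stability function as evidence of stability. Second, if the coefficients extend to bounded holomorphic functions of $\varsigma$, the exponent is subharmonic [18]. Its upper limit along $\varsigma\to0^+$ then equals its value at zero [19], so a jump like that of Theorem 1 cannot occur with analytic dependence of this kind.

Our oscillators rely on exact cancellations, and we make no claim about Rössler units or typical systems. Swaps are separated by times of order $1/p$, a negative power of $\varsigma$, and perturbations can grow greatly before they decay. The results concern what can be proved about linear stability: a necessary and sufficient master stability criterion for imperfect row sums needs hypotheses beyond a given finite smoothness, hyperbolic units, symmetric coupling, and small mismatch.
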